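# Monte Carlo Optimistic Policy Iteration with Momentum Can Oscillate Under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) showed that nonuniform state selection can make Monte Carlo optimistic policy iteration cycle, and that inverse-frequency normalization removes the anisotropy responsible. We determine how far this repair extends when the normalized update is combined with heavy-ball momentum, exponential averaging, or both, on the time scale of the stepsize. Almost-sure convergence on every finite discounted MDP survives one averaging stage. It also survives momentum that is at least critically damped. Every other addition of momentum or averaging fails on some MDP, even under uniform sampling. For each underdamped momentum rule without averaging, an explicit deterministic MDP with three states suffices. For momentum with averaging, and for two or more averaging stages, we construct a larger MDP with at most two actions per state. The counterexamples use a discount factor close to one and a specified initial value. For sufficiently small Robbins–Monro stepsizes, nonconvergence has probability arbitrarily close to one. All proofs are analytic.

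## 1 Introduction

Monte Carlo optimistic policy iteration (OPI) moves a value estimate a short distance toward a sampled return and then recomputes the greedy policy. It converges when states are selected uniformly (Tsitsiklis, 2002). Anonymous (2026) certified a three-state example in which unequal selection probabilities sustain a cycle. That paper explains the difference geometrically: equal rates contract the Bellman residual along a ray, while unequal rates bend its path. Dividing each update by its selection probability restores equal rates and convergence.

This explanation involves two properties of the normalized algorithm. It treats all coordinates alike, and it moves in straight lines. Momentum and averaged copies of the estimate keep the first property and give up the second. With these additions, the estimate $V$ used for greedy improvement has mean dynamics

$$p(d/ds)\,V=J^{\mu},\qquad \mu\text{ greedy for }V, \tag{1}$$

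where $J^\mu$ is the value of $\mu$ and $p$ is a stable scalar polynomial with $p(0)=1$. For the rules defined in Section 2, we prove that convergence holds on all MDPs **exactly when $p$ has degree at most two and real roots**. Thus equal treatment of coordinates is not sufficient for convergence, and straight-line motion is not necessary.

**Contributions.** First, we prove almost-sure convergence with one averaging stage, and with critically damped or overdamped momentum alone (Proposition 1). Second, we show that any smaller damping sustains an oscillation in a deterministic three-state MDP with discount near one (Proposition 2). Third, we construct an oscillating MDP for every rule of order at least three (Proposition 3). With small stepsizes, both constructions defeat the stochastic recursion with high probability (Theorem 1). In particular, overdamped momentum and one averaging stage are each safe alone, but can fail together at every choice of their parameters.

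**Relation to earlier counterexamples.** The cycles of Anonymous (2026) and Chen (2026) come from unequal update rates and disappear under normalization. Ours occur after normalization, for every positive sampling law, and also with exact synchronous evaluation. Section 5 discusses other work.

## 2 Setup and the convergent rules

Consider a finite MDP with costs $g(i,a)$, transition rows $P(i,a)$, and discount $\alpha\in(0,1)$. For a deterministic stationary policy $\mu$, put

$$T_\mu J=g_\mu+\alpha P_\mu J,\qquad J^\mu=(I-\alpha P_\mu)^{-1}g_\mu,\qquad TJ=\min_\mu T_\mu J.$$

The fixed point of $T$ is $J^*$. A policy is greedy for $V$ if $T_\mu V=TV$.

At iteration $t$, the algorithm holds an estimate $J_t$ and a policy $\mu_t$, both determined by the history $\mathcal F_t$. It draws a state $I_t$ from a fixed positive law $q$, independently of $\mathcal F_t$. It then observes a return with $|R_t|\le R_{\max}$ and $\mathbb E[R_t\mid\mathcal F_t,I_t=i]=J^{\mu_t}(i)$. The normalized increment is

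$$\Delta_t=q_{I_t}^{-1}\mathbf e_{I_t}\big(R_t-J_t(I_t)\big)=J^{\mu_t}-J_t+\xi_{t+1},$$

where $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$ and $\|\xi_{t+1}\|\le C(1+\|J_t\|)$. Stepsizes $\gamma_t>0$ are deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

**Update rules.** The first stage is either the *plain* update $J_{t+1}=J_t+\gamma_t\Delta_t$, or heavy-ball *momentum* with damping $c>0$:

$$H_{t+1}=(1-c\gamma_t)H_t+\gamma_t\Delta_t,\qquad J_{t+1}=J_t+\gamma_tH_{t+1}. \tag{2}$$

It is followed by $m\ge0$ averaging stages with rates $\lambda_1,\dots,\lambda_m>0$:

$$V^0_t=J_t,\qquad V^l_{t+1}=V^l_t+\lambda_l\gamma_t\big(V^{l-1}_{t+1}-V^l_t\big).$$

The policy $\mu_t$ is greedy for $V_t=V^m_t$, using the known model and any measurable tie-breaking. Starting *from $\Phi$* means that every $V^l_0$ equals $\Phi$ and $H_0=0$.

The polynomial in (1) is $1+X$ for the plain stage, or $1+cX+X^2$ for momentum, multiplied by $\prod_l(1+X/\lambda_l)$. Its degree $r$ is the *order* of the rule. Critical damping is $c=2$.

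**Proposition 1 (Convergent rules).** *Suppose the rule is plain with $m\le1$, or uses momentum with $c\ge2$ and $m=0$. Then $V_t\to J^*$ almost surely, for every finite discounted MDP, positive sampling law, and initial value.*

The plain case with $m=0$ is known (Tsitsiklis, 2002; Liu, 2021). Appendix A proves the other two cases.

**Mean dynamics.** Let $k$ be the function with Laplace transform $1/p$, extended by zero to negative times, and let $K(s)=\int_0^sk$. A measurable policy path $\mu(s)$, $s\ge0$, determines

$$u(s)=J^{\mu(s)},\qquad v(s)=(1-K(s))\Phi+(k*u)(s). \tag{3}$$

We call the path *$\eta$-greedy* if $T_{\mu(s)}v(s)\le Tv(s)+\eta\mathbf 1$ for all $s\ge0$. Our constructions control every such path, so they need no assumption about behavior at ties.

## 3 Counterexamples and main results

Put $\kappa=\sqrt{1-\alpha}$. The first MDP has states $0,1,2$ and the following deterministic moves.

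| from | to 0 | to 1 | to 2 |
|---|---|---|---|
| 0 | cost $0$ | – | – |
| 1 | cost $0$ | cost $0$ | cost $1-\alpha^2$ |
| 2 | cost $\kappa$ | cost $0$ | – |

Here $J^*=0$. The *loop policy* $1\to2\to1$ has value $(0,1,\alpha)$.

**Proposition 2 (Underdamped momentum).** *Consider momentum with $0<c<2$ and $m=0$. There are $\alpha_0<1$ and $a_0>0$ such that, for $\alpha\in(\alpha_0,1)$, every $(1-\alpha)$-greedy path from $\Phi=(0,1,1)$ satisfies*

$$\limsup_{s\to\infty}v_1(s)-\liminf_{s\to\infty}v_1(s)\ge a_0$$

*and uses the loop policy at arbitrarily large times.*

**Proposition 3 (Order at least three).** *For every rule with $r\ge3$, there are a finite MDP with at most two actions per state, a vector $\Phi$, a state $i$, and constants $\alpha_0<1$ and $\eta,a_0>0$ with the following property. For $\alpha\in(\alpha_0,1)$, every $\eta$-greedy path from $\Phi$ has $\limsup v_i-\liminf v_i\ge a_0$ and uses a suboptimal policy at arbitrarily large times.*

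Section 3.2 proves Proposition 2. Appendices B–D prove Proposition 3.

**Theorem 1 (Exact convergence boundary).** *A rule of Section 2 converges almost surely to $J^*$ for all finite discounted MDPs, initial values, and admissible stepsizes if and only if $p$ has degree at most two and real roots.*

*For every other rule, there are an MDP and an initial value such that, for every positive sampling law and bounded unbiased return,*

$$\mathbb P\big(V_t\text{ has no limit and }\mu_t\text{ is suboptimal infinitely often}\big)\ \ge\ 1-C\sum_t\gamma_t^2. \tag{4}$$

*The constant $C$ does not depend on the stepsizes or the tie-breaking.*

For example, if $\gamma_t=(t+t_0)^{-b}$ with $b\in(1/2,1]$, the right side of (4) tends to one as $t_0\to\infty$. The full classification is as follows.

| first stage | $m=0$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| plain | converges (known) | converges | can fail |
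| momentum, $c\ge2$ | converges | can fail | can fail |
| momentum, $c<2$ | can fail with three states | can fail | can fail |

### 3.1 Mechanism

While the policy is fixed, every coordinate of the residual $T_\mu v-v$ solves $p(d/ds)y=0$. Call solutions of this equation *free*. All of them decay, and neither the anisotropic scaling nor the commutator of Anonymous (2026, Section 3.1) is present.

The convergent rules are exactly those for which no nonzero free solution vanishes twice. Both counterexamples use a second zero to make a costly loop greedy for a short time. A discount near one allows that loop to have a small one-step cost and a large value.

In the three-state example, $v_2-v_1$ acts as a timer. It is charged while $v_1>0$ and runs down after $v_1$ undershoots zero. The loop becomes greedy only when the timer expires. It then drives $v_1$ back through zero at a speed of order the square root of the undershoot. At small amplitudes, this gain beats any fixed damping loss.

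### 3.2 Proof of Proposition 2

Put $\omega=\sqrt{1-c^2/4}$, $L=\pi/\omega$, and $\rho=e^{-cL/2}$. Then $k(s)=e^{-cs/2}\sin(\omega s)/\omega$, and every free solution satisfies $y(s+L)=-\rho y(s)$.

**Limit paths.** We have $v_0\equiv0$. Set $z=v_1$ and $y=(v_2-v_1)/\kappa$. Then

$$\ddot z+c\dot z+z=u_z,\qquad \ddot y+c\dot y+y=u_y,$$

where $u_z=J^\mu(1)$ and $u_y=(J^\mu(2)-J^\mu(1))/\kappa$.

If state 1 does not move to 2, the input $(u_z,u_y)$ is $(0,1)$ or $(0,0)$, according as state 2 moves to 0 or to 1. The loop gives $(1,-\kappa)$, and the remaining policy gives $(O(\kappa),O(\kappa))$. Hence $z,y$ and their first two derivatives are bounded by a constant depending only on $c$.

Let $\kappa\to0$ along any sequence of $\kappa^2$-greedy paths, shifted arbitrarily in time. A subsequence converges in $C^1$ on compact intervals, with weak-* convergent inputs. State 1 compares $0$, $\alpha z$, and $\alpha z+\alpha\kappa y+O(\kappa^2)$. State 2 compares $\kappa$ and $\alpha z$. So every limit path satisfies, almost everywhere,

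$$(u_z,u_y)=\begin{cases}(0,1)&\text{on }\{z>0\},\\(0,0)&\text{on }\{z<0,\ y>0\},\\(1,0)&\text{on }\{z<0,\ y<0\}.\end{cases}$$

**One circuit.** Let $\Sigma_a=\{z=0,\ \dot z\le-a,\ y\ge1/2\}$. Consider a limit path in $\Sigma_a$ at time zero, with $\dot z(0)=-w$.

*Waiting.* Initially both coordinates are free, and $z=-wk$. The free continuation of $y$ has bounded derivative, starts at $1/2$ or more, and is at most $-\rho/2$ at time $L$. Its first zero $\tau$ is therefore simple and lies in a fixed compact subinterval of $(0,L)$. Consequently $z(\tau)\le-c_1w$, where $c_1>0$ depends only on $c$.

*Looping.* After $\tau$, and while $z<0$, the coordinate $y$ stays free. It cannot vanish again before $\tau+L$. Thus $z(s)=-wk(s)+K(s-\tau)$ until $z$ vanishes. This expression is positive at $L$, so its next zero $\tau'$ lies in $(\tau,L)$, and $y(\tau')<0$. We claim that $w'=\dot z(\tau')$ satisfies

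$$w'\ge\min\{w_0,\sqrt{c_1w}\} \tag{5}$$

for a constant $w_0>0$.

Choose $w_0$ so small that every solution of $\ddot z=1-c\dot z-z$ with $z(\tau')=0$ and $0\le\dot z(\tau')\le w_0$ has $\ddot z\ge1/2$ on $[\tau'-5w_0,\tau']$. If $w'\le w_0$, that solution at time $\tau'-\delta$ is at least

$$-w'\delta+\delta^2/4\ \ge\ -w'^2\qquad(0\le\delta\le5w_0).$$

The left side is positive at $\delta=5w_0$. Since $z<0$ on $[\tau,\tau')$, it follows that $\tau'-\tau<5w_0$. Hence $-c_1w\ge z(\tau)\ge-w'^2$, which proves (5).

*Recharging.* For the next $L$ time units, $z=w'k(s-\tau')$ is positive and $y-1$ is free. At time $\tau'+L\in(L,2L)$,

$$z=0,\qquad \dot z=-\rho w',\qquad y=1+\rho\big(1-y(\tau')\big)>1.$$

Fix $a$ so small that $\rho\min\{w_0,\sqrt{c_1a}\}\ge2a$. Every limit path from $\Sigma_a$ then returns with $\dot z\le-2a$ and $y>1$. On the way it spends an open interval in $\{z<0,y<0\}$ and reaches $z\ge2a\max k$.

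**Entry and small $\kappa$.** From $\Phi$, the limit path is $z=1-K$, $y=K$ until the first zero of $z$. This zero is simple, and $y=1$ there. Decrease $a$ if necessary so that $\dot z\le-2a$ there too. By $C^1$ convergence, every $\kappa^2$-greedy path reaches $\Sigma_a$ once $\kappa$ is small.

For small $\kappa$, each visit to $\Sigma_a$ is followed, after a time in $[L/2,3L]$, by another visit, with the loop used and $z\ge a\max k$ attained in between. Otherwise a sequence of failures with $\kappa\to0$ would have a limit path contradicting the circuit above. Induction proves the proposition with $a_0=a\max k$. □

### 3.3 From mean paths to stochastic nonconvergence

Let $s_t=\sum_{j<t}\gamma_j$, and put $\mu(s)=\mu_t$ on $[s_t,s_{t+1})$. Define $v$ by (3), using these realized policies. The difference between $V_t$ and $v$ then obeys a stable linear recursion, however often the policy switches.

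**Lemma 1 (Tracking).** *Fix a rule, MDP, sampling law, return bound, and $\Phi$. For every $\eta'>0$ there is $C$ such that, with probability at least $1-C\sum_t\gamma_t^2$,*

$$\|V_t-v(s)\|_\infty\le\eta'\qquad\text{for all }t\text{ and all }s\in[s_t,s_{t+1}).$$

*If $\xi\equiv0$, the inequality holds whenever $\sup_t\gamma_t$ is sufficiently small.*

Appendix A contains the proof.

*Proof of Theorem 1.* Proposition 1 covers the rules with real roots and $r\le2$. Every other rule falls under Proposition 2 or 3. Take its MDP and constants, with $\eta=1-\alpha$ in the first case, and apply Lemma 1 with $\eta'=\min\{\eta/2,a_0/4\}$. On the event of that lemma, the realized path is $\eta$-greedy. It therefore uses suboptimal policies infinitely often, and one coordinate of $V_t$ has upper and lower limits at least $a_0/2$ apart. □

## 4 Robustness

**Proposition 4 (Persistence).** *The bound (4) holds throughout a relatively open neighborhood of each counterexample in $(\alpha,P,g,\Phi)$, with an instance-dependent constant.*

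*Proof.* There are finitely many policies, and their values depend continuously on the parameters. Since $k$ is integrable, a small perturbation changes $v$ and all action comparisons by a uniformly small amount along any policy path. An $\eta/2$-greedy path of the perturbed instance is therefore $\eta$-greedy for the original one. Strict suboptimality also persists. Now repeat the proof of Theorem 1. □

**Zero initialization.** Replace $g(i,a)$ by $g(i,a)+\alpha P(i,a)\Phi-\Phi(i)$, as in potential-based shaping (Ng et al., 1999). This translates every policy value and greedy region by $-\Phi$. The counterexamples can therefore be started with all estimates equal to zero.

**Exact evaluation.** By the last sentence of Lemma 1, neither noise nor decreasing stepsizes are needed. In the setting of Proposition 2, the iteration

$$J_{t+1}=J_t+\gamma^2(J^{\mu_t}-J_t)+(1-c\gamma)(J_t-J_{t-1}),\qquad J_{-1}=J_0=(0,1,1),$$

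fails to converge for every sufficiently small constant $\gamma$.

## 5 Related work

The closest work is Anonymous (2026), whose comparison of scalar and normalized updates prompted our question. Chen (2026) studies the same nonuniform recursion. An early version of that preprint asks whether normalization leaves other tabular pathologies, and a later version reports cycles arbitrarily near uniform sampling. The Monte Carlo counterexamples of Bertsekas & Tsitsiklis (1996, Example 5.12) and Oliviers & Vinnicombe (2026b) also use unequal effective update rates.

Proposition 1 extends the residual argument of Tsitsiklis (2002) by tracking a second residual. Its switching inequality compares two consecutive greedy choices along a line segment. Oliviers & Vinnicombe (2026a;b) use that comparison to obtain policy improvement in an action-value mean field. Our use of Doob's inequality follows the lock-in arguments of Borkar (2002) and Anonymous (2026).

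Heavy-ball momentum is due to Polyak (1964), and (2) uses the stochastic-approximation scaling studied by Gadat et al. (2018). Goyal & Grand-Clément (2023) and Lee (2026) analyze momentum in value iteration. There, fixed-policy stability depends on the transition spectrum, whereas every fixed-policy mode of (1) is stable. Vieillard et al. (2020) take greedy steps with respect to averaged estimates in value iteration. Zhang et al. (2021) use an averaged copy to stabilize bootstrapping. Our rules use full returns, and the averaged copy only selects the policy.

## 6 Limitations and conclusion

Frequency normalization keeps its convergence guarantee under one averaging stage, or under momentum with at least critical damping. Within the family studied here, the guarantee extends no further.

The negative results need a discount near one and small stepsizes. We do not compute these thresholds or the number of states in Proposition 3. We prove persistent oscillation, but not attraction to a single periodic orbit. The momentum coefficient in (2) tends to one, and the averaging weights are proportional to $\gamma_t$. A fixed momentum coefficient with vanishing stepsizes, separated time scales, and adaptive optimizers are not covered.

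## References

Anonymous. Nonuniform Monte Carlo Optimistic Policy Iteration Can Cycle. Submission to ICLR 2027, 2026.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

V. S. Borkar. On the Lock-In Probability of Stochastic Approximation. *Combinatorics, Probability and Computing*, 11(1):11–20, 2002.

Y. Chen. Scalar-Stepsize Nonuniform Monte Carlo Optimistic Policy Iteration. arXiv:2606.15978, 2026.

S. Gadat, F. Panloup, and S. Saadane. Stochastic Heavy Ball. *Electronic Journal of Statistics*, 12(1), 2018.

V. Goyal and J. Grand-Clément. A First-Order Approach to Accelerated Value Iteration. *Operations Research*, 71(2), 2023.

D. Lee. Spectral Analysis of Heavy-Ball Q-value Iteration. arXiv:2607.22627, 2026.

J. Liu. On the Convergence of Reinforcement Learning with Monte Carlo Exploring Starts. *Automatica*, 129:109693, 2021.

A. Y. Ng, D. Harada, and S. Russell. Policy Invariance under Reward Transformations. *ICML*, 1999.

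O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo Optimistic Policy Iteration: Beyond Uniform State-Action Updates. arXiv:2606.10580, 2026a.

O. Oliviers and G. Vinnicombe. Exploring Starts Are Not Enough: Counterexamples and a Fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026b.

B. T. Polyak. Some Methods of Speeding Up the Convergence of Iteration Methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

A. Prékopa. On Logarithmic Concave Measures and Functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

J. N. Tsitsiklis. On the Convergence of Optimistic Policy Iteration. *Journal of Machine Learning Research*, 3:59–72, 2002.

N. Vieillard, B. Scherrer, O. Pietquin, and M. Geist. Momentum in Reinforcement Learning. *AISTATS*, 2020.

S. Zhang, H. Yao, and S. Whiteson. Breaking the Deadly Triad with a Target Network. *ICML*, 2021.

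---

**Appendix roadmap.** Appendix A proves convergence and tracking. Appendix B defines the MDP of Proposition 3, a ring of identical units. Appendix C shows that a triggered unit emits a short pulse. Appendix D shows that each pulse triggers the next unit.

## A Convergence and tracking proofs

**Lemma 2.** *Let all eigenvalues of $A$ have negative real part, let $L_t=I+\gamma_tA+O(\gamma_t^2)$, and suppose*

$$x_{t+1}=L_tx_t+\gamma_td_t+M_{t+1}-M_t,\qquad M_0=0.$$

*(i) If $\sup_t\gamma_t$ is small, then $\|x_t\|\le C(\|x_0\|+\max_{j<t}\|d_j\|+\max_{j\le t}\|M_j\|)$.*

*(ii) If $\gamma_t\to0$, $\sum_t\gamma_t=\infty$, $d_t\to0$, and $M_t$ converges, then $x_t\to0$.*

*Proof.* In a quadratic Lyapunov norm for $A$, there is $\nu>0$ with $\|L_t\|\le1-\nu\gamma_t$ for small $\gamma_t$. The vector $y_t=x_t-M_t$ satisfies

$$\|y_{t+1}\|\le(1-\nu\gamma_t)\|y_t\|+C\gamma_t(\|d_t\|+\|M_t\|).$$

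This gives (i). For (ii), use $M_t-M_\infty$ in place of $M_t$. □

### A.1 Proof of Proposition 1

**A common form.** Both new cases can be written as

$$\begin{aligned}Y_{t+1}&=(1-a_t-c_t)Y_t+c_tV_t+a_t(J^{\mu_t}+\xi_{t+1}),\\V_{t+1}&=(1-b_t)V_t+b_tY_{t+1}.\end{aligned} \tag{6}$$

For one averaging stage, take $Y_t=J_t$, $a_t=\gamma_t$, $b_t=\lambda_1\gamma_t$, and $c_t=0$. For momentum, take $Y_t=J_t+H_t$. Substitution in (2) gives

$$a_t=\gamma_t(1+\gamma_t),\qquad b_t=\frac{\gamma_t}{1+\gamma_t},\qquad c_t=(c-2)\gamma_t+(c-1)\gamma_t^2.$$

Since $c\ge2$, both lines of (6) are convex combinations for all large $t$. We work with such $t$.

With $Z_t=(Y_t,V_t)$, write (6) as $Z_{t+1}=L_tZ_t+B_t(J^{\mu_t}+\xi_{t+1})$. The $2\times2$ matrix $L_t$ and the vector $B_t=a_t(1,b_t)^\top$ act on each state separately. They are nonnegative and satisfy $L_t\mathbf 1+B_t=\mathbf 1$. Moreover,

$$L_t=I+\gamma_t\begin{pmatrix}-1-c'&c'\\b'&-b'\end{pmatrix}+O(\gamma_t^2),\qquad b'>0,\quad c'\ge0.$$

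This matrix has negative trace and positive determinant, so Lemma 2 applies.

In its Lyapunov norm, $\mathbb E\|Z_{t+1}\|^2\le(1-\nu'\gamma_t)\mathbb E\|Z_t\|^2+C\gamma_t$ for some $\nu'>0$ and all large $t$. Thus $\sup_t\mathbb E\|\xi_t\|^2<\infty$. For each of $\xi'_{t+1}=\xi_{t+1}$ and $\xi'_{t+1}=(\alpha P_{\mu_t}-I)\xi_{t+1}$, the martingale $\sum_tB_t\xi'_{t+1}$ therefore converges almost surely.

This yields a comparison principle at each state:

$$X_{t+1}\le L_tX_t+B_t(h_t+\xi'_{t+1}),\quad\limsup h_t\le\bar h\quad\Longrightarrow\quad\limsup X_t\le\bar h\mathbf 1. \tag{7}$$

Indeed, $X_t-\bar h\mathbf 1$ is dominated by the solution of the equality with input $(h_t-\bar h)^++\xi'_{t+1}$. That solution tends to zero by Lemma 2(ii). The version with reversed inequalities follows in the same way. Since the policy values are bounded and $J^\mu\ge J^*$, the sequence $V_t$ is bounded and $\liminf V_t\ge J^*$.

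**Switching lowers both residuals.** The map $F=T_{\mu_{t+1}}-T_{\mu_t}$ is affine. Greediness gives $F(V_t)\ge0$ and $F(V_{t+1})\le0$. The second line of (6) then forces $F(Y_{t+1})\le0$.

Put $X_t=(T_{\mu_t}Y_t-Y_t,\ T_{\mu_t}V_t-V_t)$. Apply the affine map $T_{\mu_t}-I$, which vanishes at $J^{\mu_t}$, to (6). The inequalities for $F$ give

$$X_{t+1}\le L_tX_t+B_t(\alpha P_{\mu_t}-I)\xi_{t+1}.$$

By (7), $\limsup(TV_t-V_t)\le0$. Hence

$$J^{\mu_t}=TV_t+\sum_{j\ge1}(\alpha P_{\mu_t})^j(TV_t-V_t)\le TV_t+o(1)\mathbf 1.$$

Let $\bar v=\limsup_t\max_i(V_t-J^*)(i)$. The last display gives $\limsup(J^{\mu_t}-J^*)\le\alpha\bar v\mathbf 1$. Applying (7) to $Z_t$ yields $\bar v\le\alpha\bar v$. Thus $\bar v\le0$, and $V_t\to J^*$. □

### A.2 Proof of Lemma 1

Collect all the iterates of the rule in $Z_t$. Then

$$Z_{t+1}=Z_t+\gamma_t\big(AZ_t+B(J^{\mu_t}+\xi_{t+1})\big)+O\big(\gamma_t^2(1+\|Z_t\|)\big),$$

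where the eigenvalues of $A$ are the roots of $p$. Let $\dot z=Az+Bu$ with $z(0)=Z_0$. The $V$-component of $z$ is (3). Both $z$ and $\dot z$ have deterministic bounds valid for all policy paths.

Put $x_t=Z_t-z(s_t)$, and stop when $\|x_t\|$ first exceeds one. Through that time, Lemma 2(i) applies with $d_t=O(\gamma_t)$ and the stopped martingale $M_t=\sum_{j<t}\gamma_jB\xi_{j+1}$. Its increments are $O(\gamma_t)$. Doob's inequality gives

$$\mathbb P\big(\sup_t\|M_t\|>\delta\big)\le C\delta^{-2}\sum_t\gamma_t^2.$$

Off this event, $\|x_t\|\le C(\delta+\sup_j\gamma_j)$. For small $\delta$ and small stepsizes, stopping never occurs and the claimed inequality follows. Larger stepsizes are covered by enlarging $C$ until the probability bound is trivial. If $\xi\equiv0$, then $M\equiv0$. □

## B The ring construction

From now on $r\ge3$. The kernel is analytic on $[0,\infty)$, it and its derivatives decay exponentially, and

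$$k(s)=k_0s^{r-1}/(r-1)!+O(s^r)\quad(s\downarrow0),\qquad k_0>0.$$

In particular, $k$ is increasing near zero, and $k,k'$ are Lipschitz on $\mathbb R$.

**Lemma 3 (A detection level).** *We have $K>0$ on $(0,\infty)$. There are $\bar k>0$ and $0<\ell_1<\ell$ such that $k>0$ on $(0,\ell]$, the set $\{k\ge\bar k\}$ lies in $[\ell_1,\ell)$, $k(\ell_1)=\bar k$, and $k'(\ell_1)>0$.*

*Proof.* If $k>0$ on $(0,\infty)$, choose a regular value $\bar k\in(0,\max k)$ and a large $\ell$. This covers all polynomials with real roots.

Otherwise $k=k_{\rm mom}*k_{\rm av}$. Here $k_{\rm mom}$ is the kernel of Section 3.2, with its constants $L,\rho$, and $k_{\rm av}$ is a convolution of exponential densities. The energy $(1-K_{\rm mom})^2+k_{\rm mom}^2$ decreases strictly from one. So $K_{\rm mom}>0$, and $K=K_{\rm mom}*k_{\rm av}>0$.

The function

$$F(s)=k(s)+\rho k(s-L)=\big((k_{\rm mom}1_{[0,L]})*k_{\rm av}\big)(s)$$

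is positive on $(0,\infty)$. It is log-concave, because convolution preserves log-concavity (Prékopa, 1973). At the first positive zero $s_0$ of $k$,

$$0<F(s_0)=\rho k(s_0-L)\le\rho F(s_0-L).$$

The ratio $F(s)/F(s-L)$ is nonincreasing for $s>L$. Therefore, for $s\ge s_0$,

$$k(s)-\rho^2k(s-2L)=F(s)-\rho F(s-L)\le0.$$

Thus $k\le\rho^2\max k$ after $s_0$. Choose a regular value $\bar k\in(\rho^2\max k,\max k)$, and take $\ell$ slightly below $s_0$. □

**A waveform.** Define $\mathcal If(\tau)=k_0\int_0^\tau(\tau-s)^{r-1}f(s)\,ds/(r-1)!$. There is a step function $\varphi$, supported in $[0,1]$ and positive near zero, such that

$$\mathcal I\varphi>0\text{ on }(0,1],\qquad\mathcal I\varphi<0\text{ on }[2,3],\qquad\int\varphi>0. \tag{8}$$

To see this, take a smooth function $F$ that equals $\tau^r$ near zero, is positive on $(0,1]$, and equals $\tau^{r-3}(\tau-3/2)(\tau-4)$ for $\tau\ge1$. Then $F^{(r)}$ satisfies (8). So does a sufficiently close uniform step approximation that agrees with it near zero.

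Let $\psi=\psi_01_{[2,3)}$, where $\psi_0>0$ is so small that $\mathcal I(\varphi\pm\psi)<0$ on $[2,3]$ and $\Lambda_\pm:=\int\varphi\pm\psi_0>0$. Write

$$\varphi\pm\psi=\bar k\sum_{j=1}^dn_j^\pm1_{[0,\tau_j)},\qquad 0<\tau_1<\dots<\tau_d=3,\quad\tau_1\le1,$$

and put $n_0^\pm=-\sum_{j\ge1}n_j^\pm$. Let $\nu_0$ be uniform on $\{0,\dots,d\}$. Multiply $\varphi$ and $\psi$ by a common small constant so that $\nu_\pm=\nu_0+n^\pm$ are probability vectors.

**Parameters.** Define $\tau_*$ by $\psi_0k_0\tau_*^r/r!=\Lambda_-$. For a small $\sigma>0$, set

$$\beta=\sigma^{2r},\qquad\iota=\sigma^{5r},\qquad\theta_j=\bar kK(\sigma\tau_j),$$

$$\chi=(1-\beta)\sigma\psi_0\bar k,\qquad M=\chi/\beta,\qquad\varepsilon=\frac1{M\tau_*\sigma^2}\asymp\sigma^{2r-3}.$$

**States and actions.** There are a cost-free absorbing state $o$ and $N$ units in a ring. Each unit has states $x,e,f_1,\dots,f_d,a_-,a_+,h$. Put $f_0=x$, and regard $\nu_0,\nu_\pm$ as distributions on $f_0,\dots,f_d$.

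| state | action | cost | next state |
|---|---|---|---|
| $x$ | (only action) | $0$ | $h$ of the preceding unit with probability $\varepsilon$; otherwise $o$ |
| $e$ | follow | $0$ | $x$ |
| $e$ | stop | $\bar k$ | $o$ |
| $f_j$, $j\ge1$ | follow | $0$ | $e$ |
| $f_j$, $j\ge1$ | skip | $\theta_j$ | $x$ |
| $a_\pm$ | return | $0$ | $h$ |
| $a_\pm$ | exit | $0$ | drawn from $\nu_\pm$ |
| $h$ | idle | $0$ | drawn from $\nu_0$ with probability $\beta$; otherwise uniform on $a_-,a_+$ |
| $h$ | fire | $\chi$ | drawn from $\nu_0$ with probability $\beta$; otherwise $a_-$ |

Every state has a cost-free action, so $J^*=0$. Every policy reaches $o$ almost surely. We work with the undiscounted values until the end of Appendix D. Each departure from a unit ends in $o$ with probability at least $1-\varepsilon$, so these values have a bound depending on $\sigma$ but not on $N$.

**Initial value.** Let $K_*=\inf_{s\ge\ell}K(s)\in(0,1]$. Put $\Phi=(1+K_*)\bar k$ on unit 1, and $\Phi=0$ elsewhere. Fix $\ell_0\in(0,\ell_1/2)$ so small that $k'>0$ on $[\ell_1-\ell_0,\ell_1+2\ell_0]$ and $(1+K_*)(1-K)>1$ on $[0,\ell_0]$.

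## C One unit

A *trigger* is a function $E$ that vanishes outside $[0,\ell]$, takes values in $\{0\}\cup[\bar k-\sigma,\bar k+\sigma]$, and is nonzero throughout $[\sigma^3,\ell_0]$. Define the unit's output and pulse by

$$\Omega=\varepsilon(u_h-u_x),\qquad\Pi=\varepsilon M\,1\{h\text{ fires and }a_-\text{ returns}\}.$$

Asymptotic notation refers to $\sigma\to0$, uniformly over triggers and policy paths.

**Lemma 4 (Pulse generation).** *Suppose $u_e-u_x$ is a trigger $E$, and the actions at $f_1,\dots,f_d,a_\pm,h$ are $\iota$-greedy for $k*(u1_{[0,\infty)})$. Then, for small $\sigma$:*

1. *$\Omega=\Pi+O(\varepsilon)$ uniformly in time.*
2. *$\Pi$ is supported in an interval of length $O(\sigma^2)$, and $\int\Pi=1+o(1)$.*
3. *After a time $L_\sigma$ depending only on $\sigma$, we have $u_i=u_x$ throughout the unit.*

*If instead $E\equiv0$, then $u_i=u_x$ throughout the unit at all times. If the hypotheses hold only up to some time, so does the description.*

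*Proof.* We proceed in time order. Filtered quantities are continuous. So whenever a choice of actions implies inequalities that force the same choice with a strict margin, that choice cannot have a first failure.

Put $\tilde u_i=u_i-\nu_0u$, and define

$$w_\pm=(\nu_\pm-\nu_0)u,\qquad W_\pm=k*w_\pm,\qquad z=k*\tilde u_h,\qquad D=\tfrac12k*(u_{a_+}-u_{a_-}).$$

Up to tolerance $2\iota$, state $a_\pm$ exits exactly when $z>W_\pm$, and $h$ fires exactly when $D>\sigma\psi_0\bar k$.

The value $\tilde u_{a_\pm}$ is $w_\pm$ on exit and $\tilde u_h$ on return. When $h$ idles, $\tilde u_h=(1-\beta)(\tilde u_{a_-}+\tilde u_{a_+})/2$. In that case $\tilde u_h$ lies in $(1-\beta)\operatorname{co}\{0,w_-,w_+\}$, and it vanishes if both states return. When $h$ fires, $\tilde u_h$ equals $M$ if $a_-$ returns and $\chi+(1-\beta)w_-$ otherwise. This proves assertion 1.

We use two consequences of the properties of $k$. Suppose $b_\sigma$ is uniformly bounded, is supported in $[0,4\sigma]$, and satisfies $b_\sigma(\sigma\,\cdot)\to b$ in $L^1$. Then

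$$\sigma^{-r}(k*b_\sigma)(\sigma\,\cdot)\to\mathcal Ib\ \text{ uniformly on }[0,4],\qquad\sigma^{-1}k*b_\sigma\to\Big(\int b\Big)k\ \text{ in }C^1(\mathbb R), \tag{9}$$

where $C^1(\mathbb R)$ carries the uniform norm of a function and its derivative.

**Step 1: the waveform.** State $f_j$ compares $k*E$ with $\theta_j$. The difference $u_{f_j}-u_x$ equals $E$ if it follows and $\theta_j$ if it skips. By (9), within $[0,4\sigma]$ it follows before $\sigma(\tau_j-o(1))$ and skips after $\sigma(\tau_j+o(1))$. For $4\sigma\le s\le\ell$, positivity of $k$ gives

$$(k*E)(s)\ge(\bar k-\sigma)\int_{\sigma^3}^{\min(s,\ell_0)}k(s-s')\,ds'>\theta_d+\iota.$$

So all these states skip there, and afterwards $E=0$. Hence

$$w_\pm(\sigma\,\cdot)\to\varphi\pm\psi\ \text{ in }L^1[0,4],\qquad w_\pm(s)=O(\sigma^r)\ \text{ for }s\ge4\sigma. \tag{10}$$

**Step 2: loading $D$.** On $[0,4\sigma]$ we have $D=O(\sigma^r)$ as long as $h$ idles. Thus it idles throughout. We show that $\int_0^{4\sigma}|\tilde u_h|=o(\sigma)$.

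- On $[0,\sigma\tau_1/2]$, every $f_j$ follows. So $w_-=w_+=\varphi(0)E/\bar k\ge0$ and $\tilde u_h\le(1-\beta)w_\pm$. For $s\ge\sigma^2$ this gives $W_\pm-z\ge\beta\,k*w_\pm\gtrsim\sigma^{4r}\gg\iota$. Both $a_\pm$ therefore return from time $\sigma^2$ to the end of this interval.
- On $[\sigma\tau_1/2,\sigma]$, (8) and (9) give $W_\pm\gtrsim\sigma^r$. While both states return, $z=O(\sigma^{r+1})$. So they continue to return.
- On $[\sigma,2\sigma]$ and $[3\sigma,4\sigma]$, we have $\int|w_\pm|=o(\sigma)$. The contribution is $o(\sigma)$ whatever $a_\pm$ choose.
- On $[2\sigma,3\sigma]$, we have $-W_\pm\gtrsim\sigma^r$. While both states exit, $\tilde u_h=(1-\beta)(w_-+w_+)/2$ has $L^1$ norm $o(\sigma)$, and $z=o(\sigma^r)$. So they exit throughout.

The same cases show that $\frac12(u_{a_+}-u_{a_-})(\sigma\,\cdot)\to\psi$ in $L^1[0,4]$. By (9) and (10),

$$W_\pm=\sigma\Lambda_\pm k+o(\sigma)\quad\text{at all times}, \tag{11}$$

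and, until $h$ first fires,

$$z=o(\sigma),\qquad D=\sigma\psi_0k+o(\sigma),\qquad D'=\sigma\psi_0k'+o(\sigma). \tag{12}$$

**Step 3: the pulse starts.** Let $s_*$ be the first time that $D=\sigma\psi_0\bar k-2\iota$. There is no earlier firing, and $s_*=\ell_1+o(1)$. Fix any $\zeta\in(0,1/2)$ with $(1+\zeta)^r\Lambda_-<\Lambda_+$.

At time $s_*+\tau\sigma^2$, where $0\le\tau\le(1+\zeta)\tau_*$, the bound $\tilde u_h\le M$ gives

$$z\le MK(\tau\sigma^2)+o(\sigma)=\sigma\bar k\Lambda_-(\tau/\tau_*)^r+o(\sigma).$$

By (11), $a_+$ returns throughout this interval, and $a_-$ returns while $\tau\le(1-\zeta)\tau_*$. The input to $D$ is therefore zero when $a_-$ returns, and $O(\sigma)$ otherwise. The estimates on $D,D'$ in (12) persist, so $D'\gtrsim\sigma$ and $h$ fires from $s_*+\sigma^3$ to the end of the interval. Thus

$$\tilde u_h=M\quad\text{on }[s_*+\sigma^3,\ s_*+(1-\zeta)\tau_*\sigma^2]. \tag{13}$$

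**Step 4: the pulse ends.** After $4\sigma$ we always have $\tilde u_h\ge-O(\sigma^r)$. For $(1+\zeta)\tau_*\sigma^2\le\delta\le\ell$, (13) and positivity of $k$ give

$$z(s_*+\delta)\ge M\big[K(\delta-\sigma^3)-K(\delta-(1-\zeta)\tau_*\sigma^2)\big]-o(\sigma).$$

At the smallest $\delta$, the right side is

$$\sigma\bar k\Lambda_-\big[(1+\zeta)^r-(2\zeta)^r\big]+o(\sigma),$$

and this bracket exceeds one. The difference of $K$-values increases for $\delta\le\sigma$, while $W_-=\sigma\bar k\Lambda_-+o(\sigma)$ there. So $a_-$ exits for these $\delta$. For $\sigma\le\delta\le\ell$, the lower bound is of order at least $M\sigma^2\sigma^{r-1}\asymp\sigma^{2-r}$, so both $a_\pm$ exit.

The input to $D$ is consequently $O(\sigma)$ on $[s_*,s_*+\sigma]$. It is $O(\sigma^r)$ on $[s_*+\sigma,s_*+\ell]$, and also afterwards as long as $h$ idles. The estimate on $D$ in (12) therefore persists. Since $\sup_{s\ge\ell}k(s)<\bar k$, state $h$ idles forever after $s_*+\ell$.

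So $\Pi$ is supported in $[s_*,s_*+(1+\zeta)\tau_*\sigma^2]$. By (13), its integral is within $\zeta+o(1)$ of one. As $\zeta$ is arbitrarily small, assertion 2 follows.

**Step 5: rest.** The function $k*E$ decays exponentially. After some time $L_\sigma$, every $f_j$ follows, $w_\pm=0$, and $h$ idles. This gives assertion 3. When $E\equiv0$, the same choices are forced from the start. □

## D Proof of Proposition 3

Choose $\sigma$ small and then $N$ large. Consider any $\iota/2$-greedy path of the undiscounted model from $\Phi$. Superscripts index units modulo $N$. The transition at $x$ gives $u_{x^n}=\Omega^{n-1}+\varepsilon u_{x^{n-1}}$, so

$$u_{x^n}=\sum_{l\ge1}\varepsilon^{l-1}\Omega^{n-l}. \tag{14}$$

State $e$ must follow when $v_x<\bar k-\iota$, and must stop when $v_x>\bar k+\iota$. Also, $u_e-u_x=(\bar k-u_x)1\{e\text{ stops}\}$.

**Windows.** Visit $j\ge1$ belongs to unit $j\bmod N$. Put $\mathcal W_1=[0,\ell]$. Let $\bar s_j$ be the infimum of the times, from the start of $\mathcal W_j$ onward, at which that unit has $\Pi\ne0$. If it is finite, put

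$$\mathcal W_{j+1}=\bar s_j+[\ell_1/2,\ell].$$

Successive windows start at least $\ell_1/2$ apart. Let $s^\dagger$ be the infimum of the times at which some unit uses the stop action outside its own windows. We first work on $[0,s^\dagger)$. Before its first window, each unit is at rest by the case $E\equiv0$ of Lemma 4.

**Induction on visits.** We claim that visit $j$ has a trigger starting in $\mathcal W_j$, and that Lemma 4 describes its unit until $\mathcal W_{j+N}$ begins. Assume this for all earlier visits.

For large $N$, the terms of (14) with $l>N/2$ sum to at most $\varepsilon$ in absolute value, for every policy. Through the end of $\mathcal W_j$, the remaining terms involve only visits before $j$. Their pulses end before $\mathcal W_j$ begins. Thus $u_x=O(\varepsilon)$ on $\mathcal W_j$.

Pulses from one unit have bounded area and are separated by times of order at least $N$. Their convolutions with $k$ and $k'$ are therefore uniformly bounded. So the terms with $l\ge2$ contribute $O(\varepsilon)$ to $v_x$ and $v_x'$. Older pulses of the immediate predecessor contribute an amount exponentially small in $N$. The same holds for the initial value when unit 1 is revisited. For $j\ge2$, assertion 2 of Lemma 4 now gives, on $\mathcal W_j$,

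$$v_x(s)=k(s-\bar s_{j-1})+o(1),\qquad v_x'(s)=k'(s-\bar s_{j-1})+o(1). \tag{15}$$

Within the window, $v_x$ first reaches $\bar k-\iota$ at time $\bar s_{j-1}+\ell_1+o(1)$. Its derivative is bounded below by a positive constant for the next $\ell_0$ time units. Taking that first time as the origin, $u_e-u_x$ is a trigger. For $j=1$, it is a trigger starting at zero, because $v_x=(1+K_*)\bar k(1-K)+o(1)$.

It remains to check the tolerance in Lemma 4. Its action comparisons depend only on the differences $v_i-v_x=k*(u_i-u_x)$ within the unit. By assertion 3 for the unit's previous visit, if any, these inputs have vanished for at least $N\ell_1/2-\ell-L_\sigma$ time units before the new trigger. For large $N$, their earlier values contribute at most $\iota/4$ to each difference from then on. The actions are thus $\iota$-greedy in the sense of Lemma 4. This completes the induction.

**No stops occur outside the windows.** Suppose $s^\dagger<\infty$. All outputs before $s^\dagger$ are now described, so the first estimate in (15) holds for every unit up to $s^\dagger$, using its predecessor's latest pulse. If there has been no such pulse, the leading term is $(1-K)\Phi(x)$ instead.

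Outside $(\ell_1/2,\ell)$, the kernel is below $\bar k$ by a fixed margin. For $s\ge\ell$, we have $(1-K)\Phi(x)\le(1-K_*^2)\bar k$. Hence every unit with $v_x(s^\dagger)\ge\bar k-2\iota$ has a window containing $s^\dagger$ and a right neighborhood of it. By continuity, no other unit can stop near $s^\dagger$. This contradicts the definition of $s^\dagger$.

Therefore $s^\dagger=\infty$, and every visit produces a pulse. At each trigger of unit 1, we have $v_{x^1}\ge\bar k-\iota$, and the suboptimal stop action is used. At each pulse of unit $N$, we have $v_{x^1}=o(1)$. Both events recur forever.

**Discounting.** Keep the ring fixed. Every policy reaches $o$, so its discounted value tends to its undiscounted value as $\alpha\uparrow1$. Since $k$ is integrable, the corresponding vectors (3) and action comparisons converge uniformly over all times and policy paths. For $\alpha$ near one, every $\iota/4$-greedy discounted path is thus an $\iota/2$-greedy undiscounted path. Proposition 3 follows with $i=x^1$, $\eta=\iota/4$, and $a_0=\bar k/2$. □
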